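\documentclass{article}
\usepackage[margin=30truemm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Ext}{{\rm Ext}}
\newcommand{\err}{{\rm err}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}

\title{On the limits of the Paley RIP and Paley graph extractor\\ for almost all primes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Paley ETF and the Paley graph extractor are defined from the quadratic residues modulo a prime $p\equiv 1\pmod 4$, and both are expected to perform nearly as well as random objects. Satake showed that the extractor works at every min-entropy rate if the RIP constant of the ETF satisfies the conjectured bound $\delta_K=O(\sqrt{K/p}\,\log K\log p)$. Comparison with a random graph suggests that the logarithmic factor could be as small as $\sqrt{\log p}$.

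In this paper, we prove unconditionally that it cannot, even for a typical prime. Fix $0<\theta<1$ with $\theta\neq 1/2$, and let $K=\lfloor p^\theta\rfloor$. For almost all primes $p\equiv1\pmod 4$ we have $\delta_K\geq\sqrt{K/p}\,(\log p)^{3/2-o(1)}$, and the extractor has error at least $K^{-1/2}(\log p)^{3/2-o(1)}$ at min-entropy $\log_2K$. This exceeds the error of a random function by a factor $(\log p)^{1-o(1)}$. We also prove that the conjectured bound fails at this sparsity for a proportion at least $(\log X)^{-2-o(1)}$ of such primes in $(X,2X]$. The examples are pairs of arithmetic progressions with different steps, on which the Legendre symbol can be twisted by a quadratic character of conductor $d$ at a cost of only $d^{1/4}$.
\end{abstract}

\section{Introduction}
We give lower bounds for two objects built from quadratic residues, one from compressed sensing and one from theoretical computer science. Throughout, $p\equiv1\pmod4$ is a prime and $\chi_p$ is the Legendre symbol modulo $p$. Let $\cP_X$ be the set of such primes in $(X,2X]$. A statement holds for {\it almost all} $p$ if it holds for a proportion $1-o(1)$ of $\cP_X$ as $X\to\infty$.

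\subsection{RIP matrices}
The {\it restricted isometry property} ({\it RIP}) asks that a matrix nearly preserve the length of every sparse vector. It is measured by the following constant.

\begin{definition}[RIP constant]
The {\it RIP constant} $\delta_K(\Phi)$ of a complex matrix $\Phi$ is the maximum of $\bigl|\|\Phi\mathbf{x}\|^2-1\bigr|$ over unit vectors $\mathbf{x}$ with at most $K$ non-zero entries.
\end{definition}

It is hard to give explicit matrices for which $\delta_K$ stays small when $K$ is much larger than the square root of the number of rows. Bourgain, Dilworth, Ford, Konyagin and Kutzarova~\cite{BDFKK} were the first to do so, and K\"ummerle and Mixon~\cite{KM} recently reached the exponent $2/3-o(1)$. A long-standing candidate for nearly linear sparsity is the Paley equiangular tight frame $\Phi_p$, or {\it Paley ETF} (Definition~\ref{def-ETF}); see \cite{BFMW,BMM}. Satake states the expected size of its RIP constant as follows, attributing it to Bandeira, Fickus, Mixon and Wong~\cite{BFMW}.

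\begin{conjecture}[{\cite[Section 5]{Sat}}]
\label{conj-RIP}
We have $\delta_K(\Phi_p)=O\bigl(\sqrt{K/p}\cdot\log K\cdot\log p\bigr)$.
\end{conjecture}

\subsection{Randomness extractors}
A random variable has {\it min-entropy} at least $k$ if it takes no value with probability greater than $2^{-k}$.

\begin{definition}[Error of a $2$-source extractor]
The {\it error} of a function $\Ext:\F_p\times\F_p\to\{0,1\}$ {\it at min-entropy $k$} is the maximum of $|\Pr[\Ext(x,y)=1]-1/2|$ over independent random variables $x,y$ of min-entropy at least $k$.
\end{definition}

The {\it Paley graph extractor} $\Ext_p$ of Chor and Goldreich~\cite{CG} outputs $1$ exactly when $x-y$ is a square in $\F_p$. We write $\err_p(K)$ for its error at min-entropy $\log_2K$. Extractors for arbitrarily small min-entropy rate are known (see Lewko~\cite{Lew} for a recent algebraic construction), but for $\Ext_p$ a negligible error below rate $1/2$ is still conjectural. Cochrane~\cite{Coc} recently proved that $\chi_p(x-y)$ is non-constant on every product of two sets of size at least $10p^{2/5}$.

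Satake~\cite{Sat} proved that Conjecture~\ref{conj-RIP} would give a negligible error at every positive rate. The link between the two problems is the double character sum
\[
D_p(K):=\max_{\substack{S,T\subset\F_p\\ |S|=|T|=K}}\Bigl|\sum_{s\in S,\,t\in T}\chi_p(s-t)\Bigr|.
\]
Conjecture~\ref{conj-RIP} implies $D_p(K)=O(K^{3/2}\log^2p)$. If the signs $\chi_p(s-t)$ are replaced by those of a random function or a random graph, then Hoeffding's inequality and a union bound give $O(K^{3/2}\sqrt{\log p})$ with high probability. When $K$ is a fixed power of $p$, no graph does better than this, by a theorem of Erd\H{o}s and Spencer~\cite[Chapter 7]{ES}. To our knowledge, their general bound is the best previous lower bound for $D_p(K)$ in this range that holds for a typical prime.

Exceptional primes are known to behave differently. Graham and Ringrose~\cite{GR} found infinitely many Paley graphs with larger cliques than a random graph. Kalmynin~\cite{Kal}, building on Granville and Soundararajan~\cite{GS}, found for every $A$ infinitely many primes for which two sets of size about $(\log p)^A$ give a constant bias. For extreme values of longer character sums, see \cite{GS,Hou}. In contrast, Mrazovi\'c~\cite{Mra} gave a model of the Paley graph that reproduces the Graham--Ringrose phenomenon and yet has the clique number of a random graph for almost all primes. This leads to the following question on how far Satake's estimates could be improved.

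\begin{problem}
\label{prob}
Let $K$ be a fixed power of $p$. Is $D_p(K)=O(K^{3/2}\sqrt{\log p})$ for almost all $p$? That is, is $\Ext_p$ as good as a random function for a typical prime?
\end{problem}

\subsection{Main results}
We answer Problem~\ref{prob} in the negative. Fix $0<\theta<1$ with $\theta\ne1/2$, and let $K=\lfloor p^\theta\rfloor$. This covers both the sparsity $p^{1/2+\varepsilon}$ and the min-entropy rates below $1/2$ considered in \cite{Sat}. Our results are unconditional.

\begin{itemize}
\item {\it For almost all $p$ we have $D_p(K)\ge K^{3/2}(\log p)^{3/2-o(1)}$. Hence the exponent $2$ of the logarithm in Conjecture~\ref{conj-RIP}, and in the extractor error that it implies, cannot be lowered below $3/2$ for any positive proportion of the primes (Theorem~\ref{thm-first}, Corollaries~\ref{cor-RIP} and \ref{cor-Ext}).}
\item {\it At the same sparsity, Conjecture~\ref{conj-RIP} fails for a proportion at least $(\log X)^{-2-o(1)}$ of $\cP_X$. No larger power of the logarithm makes it true for all primes (Theorem~\ref{thm-second}, Corollary~\ref{cor-false}).}
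\end{itemize}

Section~\ref{sect-prelim} relates $D_p(K)$ to the RIP constant and the extractor error, and lists the results from number theory that we quote. Section~\ref{sect-first} states the first main result and its corollaries, and Section~\ref{sect-proof} proves it. Section~\ref{sect-second} gives the second main result.

\section{Preliminaries}
\label{sect-prelim}
The letter $\ell$ denotes a prime, $\omega(r)$ is the number of prime factors of $r$, and $\Lambda$ is the von Mangoldt function. For odd squarefree $d$, we write $\psi_d$ for the Jacobi symbol $(\frac{\cdot}{d})$. The Fourier transform is $\widehat w(\xi)=\int w(x)e^{-2\pi ix\xi}\,dx$, and $A\ll B$ means $A=O(B)$.

\begin{definition}[Paley ETF]
\label{def-ETF}
The rows of $\Phi_p$ are indexed by the $(p+1)/2$ squares $b\in\F_p$. For each $a\in\F_p$ there is a column $\phi_a$, with entry $1/\sqrt p$ in row $0$ and entry $\sqrt{2/p}\,e^{2\pi iab/p}$ in row $b\neq0$. One further column is the unit vector supported on row $0$.
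\end{definition}

The columns have unit length. The evaluation of the quadratic Gauss sum gives
\begin{equation}
\label{eq-Gram}
\langle\phi_a,\phi_{a'}\rangle=\chi_p(a-a')/\sqrt p\qquad(a\ne a');
\end{equation}
see \cite{BMM} or \cite{Sat}. The next lemma is standard. Its first two parts are the link used in \cite{Sat} and \cite{CG}.

\begin{lemma}
\label{lem-link}
Let $1\le K\le p/2$ be an integer.
\begin{enumerate}
\item[(i)] $\delta_{2K}(\Phi_p)\ge D_p(K)/(K\sqrt p)$.
\item[(ii)] $|\err_p(K)-D_p(K)/(2K^2)|\le 1/(2K)$.
\item[(iii)] If $\alpha,\beta:\F_p\to[-1,1]$ are each supported on at most $K$ points, then
\[
\Bigl|\sum_{s,t}\alpha(s)\beta(t)\chi_p(s-t)\Bigr|\le64D_p(K).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{eq-Gram}), the matrix $(\chi_p(s-t)/\sqrt p)_{s,t\in S\cup T}$ has operator norm at most $\delta_{2K}(\Phi_p)$. Testing it on $\mathbf1_S$ and $\mathbf1_T$ gives (i).

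A probability vector with entries at most $1/K$ is a convex combination of vectors $\mathbf1_S/K$ with $|S|=K$. For $x,y$ uniform on sets $S,T$ of size $K$,
\[
\Pr[\Ext_p(x,y)=1]-\frac12=\frac1{2K^2}\Bigl(|S\cap T|+\sum_{s\in S,\,t\in T}\chi_p(s-t)\Bigr).
\]
This gives (ii).

For (iii), take a set $U$ of size $2K$ containing the support of $\alpha$. Write $\alpha=\alpha_+-\alpha_-$ with $\alpha_\pm=(3\cdot\mathbf1_U\pm\alpha)/2$. These functions take values in $[1,2]$ on $U$. So each is a probability vector with entries at most $1/K$, multiplied by a scalar at most $4K$. Split $\beta$ in the same way. Each of the four resulting sums is at most $16D_p(K)$ in absolute value.
\end{proof}

Besides the P\'olya--Vinogradov inequality and Vaughan's identity \cite[Chapters 23 and 24]{Dav}, we use three estimates for Dirichlet characters $\xi$.

\begin{lemma}[{Siegel--Walfisz, \cite[Chapter 22]{Dav}}]
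\label{lem-SW}
For each $A>0$ there is $c>0$ such that, if $\xi$ is non-principal of modulus at most $(\log x)^A$, then both $\sum_{n\le x}\Lambda(n)\xi(n)$ and $\sum_{\ell\le x}\xi(\ell)$ are $O_A(xe^{-c\sqrt{\log x}})$.
\end{lemma}

\begin{lemma}[{Vaughan, \cite[Chapter 28]{Dav}}]
\label{lem-V}
For $x,H\ge2$, summing over primitive $\xi$ of conductor at most $H$, we have
\[
\sum_\xi\Bigl|\sum_{n\le x}\Lambda(n)\xi(n)\Bigr|\ll(x+x^{5/6}H+x^{1/2}H^2)(\log xH)^4.
\]
\end{lemma}

\begin{lemma}[{Heath-Brown, \cite[Corollaries 2 and 3]{HB}}]
\label{lem-HB}
Let $x,H\ge1$, $\varepsilon>0$ and $|a_n|\le1$. Summing over real primitive $\xi$ of conductor at most $H$, we have
\[
\sum_\xi\Bigl|\sum_{n\le x}a_n\xi(n)\Bigr|^2\ll_\varepsilon(xH)^\varepsilon x(x+H).
\]
\end{lemma}

\section{The first main result}
\label{sect-first}

\begin{theorem}
\label{thm-first}
Fix $0<\theta<1$ with $\theta\ne1/2$, and fix $\varepsilon>0$. For almost all primes $p\equiv1\pmod4$, we have
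\[
D_p(K)\ge K^{3/2}(\log p)^{3/2-\varepsilon}
\]
for every integer $K$ with $p^\theta/4\le K\le p^\theta$.
\end{theorem}

\begin{remark}
The proof does not cover $\theta=1/2$. It uses a second moment, over $p\in\cP_X$, of character sums of length $X^{\min(\theta,1-\theta)+o(1)}$. We evaluate this moment only when the square of the length is below $X$ by a fixed power.
\end{remark}

In the following corollaries, $\theta$ and $\varepsilon$ are as in Theorem~\ref{thm-first}, and $K=\lfloor p^\theta\rfloor$. Constant factors are absorbed by applying the theorem with a smaller $\varepsilon$. The first corollary follows from Lemma~\ref{lem-link}(i), applied to $\lfloor K/2\rfloor$.

\begin{corollary}
\label{cor-RIP}
For almost all $p$ we have $\delta_K(\Phi_p)\ge\sqrt{K/p}\,(\log p)^{3/2-\varepsilon}$.
\end{corollary}

The second follows from Lemma~\ref{lem-link}(ii).

\begin{corollary}
\label{cor-Ext}
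For almost all $p$ we have $\err_p(K)\ge K^{-1/2}(\log p)^{3/2-\varepsilon}$. Equivalently, the min-entropy $k=\log_2K$ and the error $\epsilon=\err_p(K)$ satisfy
\[
k\ge2\log_2(1/\epsilon)+(3-2\varepsilon)\log_2\log p.
\]
\end{corollary}

\begin{remark}
A random function achieves error $\epsilon$ at min-entropy $2\log_2(1/\epsilon)+\log_2\log p+O(1)$. Conjecture~\ref{conj-RIP} would give the same for $\Ext_p$ with the coefficient of $\log_2\log p$ raised from $1$ to $4$. By Corollary~\ref{cor-Ext}, this coefficient must be at least $3$.
\end{remark}

The last corollary concerns the {\it Paley graph}, in which $s,t\in\F_p$ are adjacent when $\chi_p(s-t)=1$. Let $e(U)$ be the number of edges inside $U$.

\begin{corollary}
For almost all $p$ there is a set $U$ of at most $K$ vertices with
\[
\Bigl|e(U)-\frac12\binom{|U|}2\Bigr|\ge K^{3/2}(\log p)^{3/2-\varepsilon}.
\]
\end{corollary}

\begin{proof}
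Put $F(U)=\sum_{s,t\in U}\chi_p(s-t)=4e(U)-2\binom{|U|}2$. Take $S,T$ attaining $D_p(\lfloor K/2\rfloor)$, and use
\[
2\sum_{s\in S,\,t\in T}\chi_p(s-t)=F(S\cup T)+F(S\cap T)-F(S\setminus T)-F(T\setminus S).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm-first}}
\label{sect-proof}
Put $L=\log X$ and $\lambda=\log L$. Let $\cD(Q)$ be the set of products $d=q_1q_2$ of two distinct primes in $(Q,2Q]$ that are both $1$ modulo $4$. For a Schwartz function $w$, define the normalized twisted sum
\[
\Theta_d(p;N,w):=\frac1{\sqrt N}\sum_{n\ge1}\chi_p(n)\psi_d(n)w(n/N).
\]
Fix a non-zero smooth function $u:\mathbb R\to[0,1]$ supported in $(0,1)$, and let $w_0(x)=\int u(t)u(t-x)\,dt$. Both $w_0$ and $\widehat w_0=|\widehat u|^2$ are even non-negative Schwartz functions that are positive at $0$.

The proof rests on two theorems. The first holds for every prime. With $M=KQ$, it turns a twisted sum of size $\Theta$ into a double sum of size about $K^{3/2}\Theta/d^{1/4}$.

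\begin{theorem}
\label{thm-twist}
Let $d\in\cD(Q)$ with $2Q<p$. Let $K\le p/2$ be a positive integer, and let $1\le M\le KQ$. Then
\begin{equation}
\label{eq-twist}
D_p(K)\ge\frac{M^{3/2}}{32d}\,|\Theta_d(p;M,w_0)|-O(M),
\end{equation}
where the implied constant depends only on $u$. Moreover,
\begin{equation}
\label{eq-dual}
\Theta_d(p;M,w_0)=\Theta_d(p;pd/M,\widehat w_0).
\end{equation}
\end{theorem}

The second finds a large sum among polylogarithmically many twists.

\begin{theorem}
\label{thm-large}
Fix $0<\kappa<1/6$, $\rho>0$, $m\ge2$ and $\varepsilon>0$, and a Schwartz function $w\ge0$ with $w(0)>0$. Let $Q=L^{\rho/2}$, and let $N=N(X)$ satisfy $X^\kappa\le N\le X^{1/2-2\kappa}$. As $X\to\infty$, the proportion of $p\in\cP_X$ with
\[
\max_{d\in\cD(Q)}\Theta_d(p;N,w)\ge L^{m-1/2-\varepsilon}
\]
is at least
\begin{equation}
\label{eq-prop}
\frac{1-o(1)}{1+L^{m^2/2-\rho+\varepsilon}}.
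\end{equation}
\end{theorem}

Thus about $L^{m^2/2}$ twists suffice to gain a factor $L^{m-1/2}$, and they cost a factor $L^{m^2/8}$. The best choice is $m=4$. We first make this deduction, in a form that also serves Section~\ref{sect-second}.

\begin{proposition}
\label{prop-general}
Fix $0<\theta<1$ with $\theta\neq1/2$, and fix $\rho>0$, $m\ge2$ and $\varepsilon>0$. For at least the proportion (\ref{eq-prop}) of $p\in\cP_X$, we have
\[
D_p(K)\ge K^{3/2}(\log p)^{m-1/2-\rho/4-2\varepsilon}
\]
for every integer $K$ with $p^\theta/4\le K\le p^\theta$.
\end{proposition}

\begin{proof}
Let $Q=L^{\rho/2}$. Apply Theorem~\ref{thm-large}, with $\kappa$ small in terms of $\theta$, to
\[
(N,w)=\begin{cases}(X^\theta Q/4,\ w_0)&\theta<1/2;\\ (32X^{1-\theta}Q,\ \widehat w_0)&\theta>1/2.\end{cases}
\]
Take $p$ and $d$ as provided by that theorem. Put $M=N$ in the first case and $M=pd/N$ in the second. In both cases $X^\theta Q/32\le M\le X^\theta Q/4\le KQ$. Also $\Theta_d(p;M,w_0)\ge L^{m-1/2-\varepsilon}$, where the second case uses (\ref{eq-dual}). Since $K\le2X^\theta$ and $d\le4Q^2$, the main term of (\ref{eq-twist}) is
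\[
\gg K^{3/2}Q^{-1/2}L^{m-1/2-\varepsilon}=K^{3/2}L^{m-1/2-\rho/4-\varepsilon}.
\]
The error $O(KQ)$ is smaller by a power of $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-first}]
Take $m=4$ and $\rho=8+2\varepsilon$ in Proposition~\ref{prop-general}. Then (\ref{eq-prop}) tends to $1$, and the exponent of $\log p$ is $3/2-5\varepsilon/2$. Since $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

It remains to prove Theorems~\ref{thm-twist} and \ref{thm-large}.

\subsection{Twisting on two progressions}

\begin{proof}[Proof of Theorem~\ref{thm-twist}]
Write $d=q_1q_2$. Since $q_1\equiv q_2\equiv1\pmod4$, quadratic reciprocity gives, for all integers $a,b$,
\begin{equation}
\label{eq-split}
\psi_d(q_1a-q_2b)=\psi_{q_1}(-q_2b)\,\psi_{q_2}(q_1a)=\psi_{q_2}(a)\,\psi_{q_1}(b).
\end{equation}
Define $\alpha,\beta:\F_p\to[-1,1]$ by
\[
\alpha(q_1a)=\psi_{q_2}(a)u(q_1a/M),\qquad\beta(q_2b)=\psi_{q_1}(b)u(q_2b/M)\qquad(1\le a,b\le K),
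\]
and let them vanish elsewhere. This is well defined because $q_1,q_2,K<p$. As $M\le KQ$, the factors involving $u$ vanish for integers $a,b$ outside $[1,K]$. Put $x=q_1a$ and $n=q_1a-q_2b$. By (\ref{eq-split}),
\[
\sum_{s,t}\alpha(s)\beta(t)\chi_p(s-t)=\sum_{|n|<M}\chi_p(n)\psi_d(n)\sum_{\substack{x\equiv0\ (q_1)\\ x\equiv n\ (q_2)}}u\Bigl(\frac xM\Bigr)u\Bigl(\frac{x-n}M\Bigr).
\]
The inner sum runs over one residue class modulo $d$, and its summand has total variation $O(1)$. It therefore equals $(M/d)w_0(n/M)+O(1)$. Both $\chi_p\psi_d$ and $w_0$ are even, so the whole sum is
\[
\frac{2M^{3/2}}d\,\Theta_d(p;M,w_0)+O(M).
\]
Lemma~\ref{lem-link}(iii) now gives (\ref{eq-twist}).

The character $\xi=\chi_p\psi_d$ is real, even and primitive modulo $pd$, so its Gauss sum is $\sqrt{pd}$. Poisson summation gives
\[
\sum_{n\in\mathbb Z}\xi(n)w_0\Bigl(\frac nM\Bigr)=\frac M{\sqrt{pd}}\sum_{n\in\mathbb Z}\xi(n)\widehat w_0\Bigl(\frac{nM}{pd}\Bigr),
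\]
which is (\ref{eq-dual}).
\end{proof}

\subsection{From primes to independent signs}
We prove Theorem~\ref{thm-large} by the second moment method, applied to a weighted sum of the $\Theta_d$. Detecting large values with a non-negative weight is the idea of Soundararajan's resonance method~\cite{Sou}. Passing to random signs and conditioning on the small primes follows Harper~\cite{Har1,Har2}. Lemma~\ref{lem-transfer} below is a mean value estimate of the kind used by Jutila~\cite{Jut}.

From now on $X$ is large in terms of all fixed parameters, and estimates are uniform in $N$ and in $d,d'\in\cD:=\cD(Q)$. Let $f(\ell)$, for $\ell\le X$, be independent uniform signs. Put $f(r)=\prod_{\ell\mid r}f(\ell)$ for squarefree $r$. Every function $G$ of these signs has a unique expansion
\[
G=\sum_rG[r]f(r),
\]
where $r$ runs over the squarefree integers with no prime factor above $X$. We write $\E$ and $\|\cdot\|_j$ for the expectation and the $L^j$ norm with respect to $f$. For $p\in\cP_X$ we may substitute $f(\ell)=\chi_p(\ell)$. We call the result $G(\chi_p)$, and we write $\Av G$ for its average over $\cP_X$ with weights proportional to $\log p$. These weights are uniform up to a factor $1+o(1)$.

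\begin{definition}
A function $G$ is {\it tame} if
\[
|G[r]|\le L^CC^{\omega(r)}r^{-1/2}\quad\text{for all }r,
\]
where $C$ depends only on the fixed parameters. It is {\it negligible} if $e^{\lambda^2}G$ is tame. We write $G^\flat$ for the part of the expansion of $G$ with $\omega(r)\le\lambda^2$.
\end{definition}

\begin{lemma}
\label{lem-tame}
If $G$ and $G'$ are tame, then $GG'$ is tame, $\|G\|_j\le L^{O(1)}$ for each fixed $j$, and $G-G^\flat$ is negligible. In particular, a negligible function has $L^j$ norm $O(L^{-A})$ for all fixed $j$ and $A$.
\end{lemma}

\begin{proof}
We have $(GG')[r]=\sum_{r=r_1r_2}\sum_{(s,r)=1}G[r_1s]\,G'[r_2s]$, so
\[
|(GG')[r]|\le L^{2C}(2C)^{\omega(r)}r^{-1/2}\prod_{\ell\le X}(1+C^2/\ell).
\]
The product is $L^{O(1)}$ by Mertens' theorem. The norm bound follows from $\E|G|^{2j}=(G^j\overline G{}^j)[1]$. Finally, if $\omega(r)>\lambda^2$, then $e^{\lambda^2}C^{\omega(r)}\le(eC)^{\omega(r)}$.
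\end{proof}

\begin{lemma}
\label{lem-transfer}
If $G$ is tame and $G[r]=0$ for $r>X^{1-\kappa}$, then $\Av G=\E G+O(L^{-A})$ for every fixed $A$.
\end{lemma}

\begin{proof}
Since $\E G=G[1]$, we must bound the terms with $r>1$. For an odd prime $\ell$, the quantity $\frac12\bigl((\frac r\ell)+(\frac{-r}\ell)\bigr)$ equals $(\frac r\ell)$ if $\ell\equiv1\pmod4$, and $0$ otherwise. The two symbols are the values at $\ell$ of the characters of the fields $\mathbb Q(\sqrt{\pm r})$. These characters are real, primitive and non-principal, have conductor at most $4r$, and are distinct for distinct squarefree $r>1$. Put
\[
E(H)=\frac1X\sum_\xi\Bigl|\sum_{X<n\le2X}\Lambda(n)\xi(n)\Bigr|,
\]
summed over the $O(H)$ non-principal real primitive characters of conductor at most $4H$. Proper prime powers contribute $O(\sqrt X)$ to each inner sum. Also $C^{\omega(r)}\ll_\nu r^\nu$ for every $\nu>0$. Hence the terms with $H/2<r\le H$ contribute
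\begin{equation}
\label{eq-block}
\ll_\nu L^CH^\nu\bigl(E(H)H^{-1/2}+(H/X)^{1/2}\bigr).
\end{equation}
We sum this over powers of two $2\le H\le2X^{1-\kappa}$, taking $\nu=\kappa/20$. The second term in (\ref{eq-block}) saves a power of $X$. For the first term we distinguish three ranges. Let $A'=4(A+C+4)$.

If $H\le L^{A'}$, then Lemma~\ref{lem-SW} gives $E(H)\ll He^{-c\sqrt L}$, which suffices.

If $L^{A'}<H\le X^{1/6}$, then Lemma~\ref{lem-V} gives $E(H)\ll L^4$. These $H$ contribute $\ll\sum_HL^{C+4}H^{-1/4}\ll L^{-A}$.

If $H>X^{1/6}$, apply Vaughan's identity with both parameters equal to $U=X^{\kappa/4}$. By the P\'olya--Vinogradov inequality, the Type I sums are at most $X^{o(1)}U^2\sqrt H$ for each $\xi$. Split the Type II sum into dyadic ranges, and remove the condition $X<n\le2X$ by Perron's formula. At the cost of a factor $L^{O(1)}$, this leaves products of two character sums of lengths $B_1,B_2\gg U$ with $B_1B_2\asymp X$. Their coefficients are bounded and independent of $\xi$. By Cauchy--Schwarz and Lemma~\ref{lem-HB}, the sum over $\xi$ of the absolute value of such a product is at most
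\[
X^{o(1)}\bigl(X(B_1+H)(B_2+H)\bigr)^{1/2}\le X^{o(1)}\bigl(X+X\sqrt{H/U}+H\sqrt X\bigr).
\]
Altogether,
\[
E(H)H^{-1/2}\le X^{o(1)}\bigl(U^2H/X+H^{-1/2}+U^{-1/2}+(H/X)^{1/2}\bigr)\le X^{-\kappa/8+o(1)}.
\]
So (\ref{eq-block}) saves a power of $X$ in this range.
\end{proof}

\subsection{Conditioning on the small primes}
Write $f_d(r)=f(r)\psi_d(r)$. For $v>0$ put
\[
g_d(v)=\sqrt v\sum_{k\ge1,\ (k,d)=1}w(vk^2),\qquad c_w=\int_0^\infty w(t^2)\,dt>0,\qquad c_d=c_w\prod_{\ell\mid d}\Bigl(1-\frac1\ell\Bigr).
\]
Then $c_d=c_w+o(1)$, and
\begin{equation}
\label{eq-g}
g_d(v)\ll1,\qquad vg_d'(v)\ll1,\qquad g_d(v)=c_d+O(\sqrt v).
\end{equation}
The first two bounds follow from $|w(x)|+|xw'(x)|\ll(1+x)^{-1}$ for $x\ge0$. The third follows by inclusion--exclusion over the four divisors of $d$, comparing each sum with an integral.

Let $R=X^{1/2-\kappa}$, and define the tame function
\[
\Theta_d=\sum_{\substack{r\le R\\ r\text{ squarefree}}}\frac{f_d(r)}{\sqrt r}\,g_d(r/N).
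\]
Write $n=rk^2$ with $r$ squarefree. Then $\Theta_d(\chi_p)$ and $\Theta_d(p;N,w)$ differ only in terms with $n>R\ge NX^\kappa$. Since $w$ decays rapidly,
\begin{equation}
\label{eq-trunc}
\Theta_d(\chi_p)=\Theta_d(p;N,w)+O(1/X).
\end{equation}

Fix a small $\eta>0$, to be chosen in terms of $m$ and $\varepsilon$. The constants in $O(\eta)$ below depend only on $m$. Put
\[
y=\exp(L^\eta),\qquad z=X^{1/\lambda^3},\qquad P_d=\prod_{\ell\le z}\Bigl(1+\frac{f_d(\ell)}{\sqrt\ell}\Bigr).
\]
Then $2Q<y<z$, and $P_d$ is positive and tame. If $d\ne d'$, then $\psi_d\psi_{d'}$ is a non-principal character of modulus $L^{O(1)}=(\log y)^{O(1)}$. So Lemma~\ref{lem-SW} and partial summation give
\begin{equation}
\label{eq-orth}
\sum_{\ell\in J}\frac{\psi_d(\ell)\psi_{d'}(\ell)\gamma(\ell)}\ell\ll\exp(-cL^{\eta/2})\ll e^{-\lambda^2}\qquad(d\ne d')
\end{equation}
for every interval $J\subset(y,X]$ and every function $\gamma$ with $\gamma(x)\ll1$ and $x\gamma'(x)\ll1$.

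Let $\E_z$ denote expectation conditional on the signs $f(\ell)$ with $\ell\le z$. The next lemma says that the conditional mean of $\Theta_d$ is essentially $c_dP_d$, and that different twists are essentially uncorrelated under this conditioning.

\begin{lemma}
\label{lem-cond}
The function $\E_z\Theta_d-c_dP_d$ is negligible. For $d\ne d'$, so is $\E_z(\Theta_d\Theta_{d'})-c_dc_{d'}P_dP_{d'}$.
\end{lemma}

\begin{proof}
Let $b,b'$ run over the squarefree integers with all prime factors at most $z$. The function $\E_z\Theta_d-c_dP_d$ is tame, and its expansion involves only such $b$. If $\omega(b)\le\lambda^2$, then $b\le X^{1/\lambda}\le\sqrt N$. In that case the coefficient of $f(b)$ is $O(N^{-1/4}b^{-1/2})$ by (\ref{eq-g}). The other terms are negligible by Lemma~\ref{lem-tame}. This proves the first claim.

For the second, it now suffices to show that $\E_z(\Theta_d\Theta_{d'})-\E_z\Theta_d\cdot\E_z\Theta_{d'}$ is negligible. This difference equals
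\[
\sum_{b,b'}\frac{f_d(b)f_{d'}(b')}{\sqrt{bb'}}\sum_{1<s\le R/\max(b,b')}\frac{\psi_d(s)\psi_{d'}(s)}s\,g_d(bs/N)\,g_{d'}(b's/N),
\]
where $s$ is squarefree with all prime factors above $z$. Write $s=s'\ell$, with $\ell$ the largest prime factor of $s$. For fixed $s'$, the prime $\ell$ runs over an interval contained in $(z,X]$. By (\ref{eq-g}) and (\ref{eq-orth}), the sum over $s$ is
\[
\ll e^{-\lambda^2}\sum_{s'\le X}1/s'\ll Le^{-\lambda^2}.
\]
So each coefficient of the difference is $O(Le^{-\lambda^2})$ times the corresponding coefficient of the tame function $\prod_{\ell\le z}(1+f(\ell)/\sqrt\ell)^2$.
\end{proof}

\subsection{The weights}
We now define a weight that selects the twists for which $P_d$ is about $L^{m-1/2}$. Put
\[
Y_d=\sum_{y<\ell\le z}\frac{f_d(\ell)}{\sqrt\ell},\qquad\sigma^2=\sum_{y<\ell\le z}\frac1\ell=(1-\eta+o(1))\lambda,
\]
and
\[
h(x)=\exp\Bigl(-\frac{(x-m\sigma^2)^2}{2\eta\sigma^2}\Bigr),\qquad W_d=\frac{h(Y_d)}{P_d}.
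\]
Let $\mu$ be the mean of $h$ under the centred normal law of variance $\sigma^2$. For large $X$,
\begin{equation}
\label{eq-mu}
\mu=\sqrt{\frac\eta{1+\eta}}\,\exp\Bigl(-\frac{m^2\sigma^2}{2(1+\eta)}\Bigr)\ge L^{-m^2/2}.
\end{equation}
Each Euler factor of $P_d^{-1/2}$ has the form $a_\ell+b_\ell f(\ell)$ with $a_\ell=1+O(1/\ell)$ and $b_\ell\ll\ell^{-1/2}$. So $P_d^{-1/2}$ is tame with an absolute constant $C$, and
\begin{equation}
\label{eq-norm}
\|W_d^{1/2}\|_8\le\|P_d^{-1/2}\|_8\le L^{C_0},\qquad\|\Theta_d\|_4\le L^{C_0}
\end{equation}
for an absolute constant $C_0$.

\begin{lemma}
\label{lem-moments}
For distinct $d,d'\in\cD$ we have
\begin{align}
\E(W_d\Theta_d)&=(c_w+o(1))\,\mu,\label{eq-m1}\\
\E(W_d\Theta_dW_{d'}\Theta_{d'})&=(c_w^2+o(1))\,\mu^2,\label{eq-m2}\\
\E W_d&\le L^{-m^2/2-m+1/2+O(\eta)},\label{eq-m3}\\
\E(W_d^2\Theta_d^2)&\le L^{-m^2/2+O(\eta)}.\label{eq-m4}
\end{align}
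\end{lemma}

\begin{proof}
The weights depend only on the signs at primes up to $z$. By Lemma~\ref{lem-cond}, (\ref{eq-norm}) and Cauchy--Schwarz, the left sides of (\ref{eq-m1}) and (\ref{eq-m2}) equal $c_d\E h(Y_d)$ and $c_dc_{d'}\E(h(Y_d)h(Y_{d'}))$, up to $O(L^{-A})$ for every $A$.

For real $t,t'$, the bound $|\cos x-e^{-x^2/2}|\ll x^4$ and (\ref{eq-orth}) give
\begin{align*}
\E e^{itY_d+it'Y_{d'}}&=\prod_{y<\ell\le z}\cos\frac{t\psi_d(\ell)+t'\psi_{d'}(\ell)}{\sqrt\ell}\\
&=\exp\Bigl(-\sum_{y<\ell\le z}\frac{(t\psi_d(\ell)+t'\psi_{d'}(\ell))^2}{2\ell}\Bigr)+O\Bigl(\frac{t^4+t'^4}y\Bigr)\\
&=e^{-(t^2+t'^2)\sigma^2/2}+O\bigl((1+t^4+t'^4)e^{-\lambda^2}\bigr).
\end{align*}
Now $h(x)$ is the mean of $e^{it(x-m\sigma^2)}$ when $t$ is a centred normal variable of variance $1/(\eta\sigma^2)$. Averaging over $t$ with $t'=0$, and then over both $t$ and $t'$, we obtain
\[
\E h(Y_d)=\mu+O(e^{-\lambda^2}),\qquad\E(h(Y_d)h(Y_{d'}))=\mu^2+O(e^{-\lambda^2}).
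\]
With (\ref{eq-mu}), this proves (\ref{eq-m1}) and (\ref{eq-m2}).

For the upper bounds, let $(j,t)$ be $(1,m+1)$ or $(2,m)$. Completing the square gives
\[
h(x)^j\le h(x)\le\exp\bigl(t(x-m\sigma^2)+\eta t^2\sigma^2/2\bigr).
\]
Hence
\begin{equation}
\label{eq-major}
W_d^j\le L^{-tm+O(\eta)}F,\qquad F:=e^{tY_d}P_d^{-j}=\prod_{\ell\le X}(a_\ell+b_\ell f(\ell)),
\end{equation}
with $a_\ell>0$. For $\ell\le y$ we have $a_\ell=1+O(1/\ell)$ and $b_\ell\ll\ell^{-1/2}$. For $\ell>z$ we have $a_\ell=1$ and $b_\ell=0$. For $y<\ell\le z$, the logarithm of the factor at $\ell$ is $(t-j)f_d(\ell)\ell^{-1/2}+j/(2\ell)+O(\ell^{-3/2})$, so
\[
a_\ell=1+\frac{(t-j)^2+j}{2\ell}+O(\ell^{-3/2}),\qquad|b_\ell|=\frac{t-j}{\sqrt\ell}+O(1/\ell).
\]
Here we used $t\ge j$. In the two products below, the primes outside $(y,z]$ contribute at most $(\lambda\log y)^{O(1)}=L^{O(\eta)}$.

For $(j,t)=(1,m+1)$ we get $\E F=\prod_\ell a_\ell\le L^{(m^2+1)/2+O(\eta)}$. With (\ref{eq-major}), this is (\ref{eq-m3}).

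For $(j,t)=(2,m)$, observe that $\E(Ff(r)f(r'))$ is a product over $\ell$. Its factor is $b_\ell$ if $\ell$ divides exactly one of $r,r'$, and $a_\ell$ otherwise. Since $\Theta_d[r]\ll r^{-1/2}$, it follows that
\[
\E(F\Theta_d^2)\ll\prod_{\ell\le X}\Bigl(a_\ell\Bigl(1+\frac1\ell\Bigr)+\frac{2|b_\ell|}{\sqrt\ell}\Bigr).
\]
For $y<\ell\le z$, the coefficient of $1/\ell$ in the factor at $\ell$ is
\[
\frac{(m-2)^2+2}2+1+2(m-2)=\frac{m^2}2.
\]
So $\E(F\Theta_d^2)\le L^{m^2/2+O(\eta)}$. With (\ref{eq-major}), this is (\ref{eq-m4}).
\end{proof}

To apply Lemma~\ref{lem-transfer}, we replace $W_d$ by the square of a function with a short expansion.

\begin{lemma}
\label{lem-short}
For every fixed $A$ there are real tame functions $V_d$ such that $V_d[r]=0$ for $r>X^{1/\lambda}$ and $\|V_d-W_d^{1/2}\|_8\ll L^{-A}$.
\end{lemma}

\begin{proof}
We have $h(x)^{1/2}=\int e^{it(x-m\sigma^2)}\,d\nu(t)$, where $\nu$ is the centred normal law of variance $1/(2\eta\sigma^2)$. For a constant $t_0\ge1$, put
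\[
U_d=P_d^{-1/2}\int_{-t_0}^{t_0}e^{it(Y_d-m\sigma^2)}\,d\nu(t).
\]
This is real because $\nu$ is symmetric. The omitted range has $\nu$-measure at most $2e^{-\eta\sigma^2t_0^2}$. So (\ref{eq-norm}) gives $\|U_d-W_d^{1/2}\|_8\ll L^{-A}$ once $t_0$ is large in terms of $A$ and $\eta$.

For $|t|\le t_0$, the coefficient of $f(r)$ in
\[
e^{itY_d}=\prod_{y<\ell\le z}\bigl(\cos(t/\sqrt\ell)+if_d(\ell)\sin(t/\sqrt\ell)\bigr)
\]
is at most $t_0^{\omega(r)}r^{-1/2}$ in absolute value. Hence $U_d$ is tame. Take $V_d=U_d^\flat$. Its expansion involves only $r\le z^{\lambda^2}=X^{1/\lambda}$, and $U_d-V_d$ is negligible by Lemma~\ref{lem-tame}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-large}]
Take $V_d$ from Lemma~\ref{lem-short} with $A=5C_0+m^2+m+1$. By H\"older's inequality and (\ref{eq-norm}), replacing each $W_d$ by $V_d^2$ changes the four expectations in Lemma~\ref{lem-moments} by $O(L^{-m^2-m-1})$. After this replacement, all four functions are tame, and their expansions involve only $r\le X^{4/\lambda}R^2\le X^{1-\kappa}$. By Lemma~\ref{lem-transfer} and (\ref{eq-mu}), the estimates (\ref{eq-m1})--(\ref{eq-m4}) therefore hold with $V_d^2$ in place of $W_d$ and $\Av$ in place of $\E$.

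Put $Z=\sum_{d\in\cD}V_d^2\Theta_d$ and $Z_0=\sum_{d\in\cD}V_d^2$. Summing these estimates and using (\ref{eq-mu}), we get
\begin{align*}
\Av Z&=(c_w+o(1))\,|\cD|\mu,\\
\Av Z^2&\le(c_w^2+o(1))\,|\cD|^2\mu^2\bigl(1+L^{m^2/2+O(\eta)}/|\cD|\bigr),\\
\Av Z_0&\le|\cD|\mu\,L^{-m+1/2+O(\eta)}.
\end{align*}
Choose $\eta$ so small that the terms $O(\eta)$ are at most $\varepsilon/2$.

Let $\mathcal E$ be the set of $p\in\cP_X$ with $\max_d\Theta_d(\chi_p)>2L^{m-1/2-\varepsilon}$. Outside $\mathcal E$ we have $Z\le2L^{m-1/2-\varepsilon}Z_0$. Since $Z_0\ge0$,
\[
\Av(Z\mathbf1_{\mathcal E})\ge\Av Z-2L^{m-1/2-\varepsilon}\Av Z_0=(c_w+o(1))\,|\cD|\mu.
\]
The prime number theorem modulo $4$ gives $|\cD|=L^{\rho+o(1)}$. By Cauchy--Schwarz,
\[
\Av\mathbf1_{\mathcal E}\ge\frac{(\Av(Z\mathbf1_{\mathcal E}))^2}{\Av Z^2}\ge\frac{1-o(1)}{1+L^{m^2/2-\rho+\varepsilon}}.
\]
By (\ref{eq-trunc}), every $p\in\mathcal E$ has the required property.
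\end{proof}

\section{Large RIP constants and the second main result}
\label{sect-second}
Using fewer twists lowers the cost $d^{1/4}$, but a large twisted sum is then found for fewer primes. This gives larger powers of the logarithm on smaller sets of primes. Put
\[
I(B)=\begin{cases}4B-6&3/2\le B\le7/2;\\ (2B+1)^2/8&B\ge7/2.\end{cases}
\]

\begin{theorem}
\label{thm-second}
Fix $0<\theta<1$ with $\theta\ne1/2$, and fix $B\ge3/2$. For a proportion at least $(\log X)^{-I(B)-o(1)}$ of $p\in\cP_X$, we have
\[
D_p(K)\ge K^{3/2}(\log p)^B
\]
for every integer $K$ with $p^\theta/4\le K\le p^\theta$.
\end{theorem}

\begin{proof}
For small $\varepsilon>0$, apply Proposition~\ref{prop-general} with
\[
(m,\rho)=\begin{cases}(4+3\varepsilon,\ 14-4B+4\varepsilon)&B\le7/2;\\ (B+1/2+3\varepsilon,\ 4\varepsilon)&B>7/2.\end{cases}
\]
In both cases $m-1/2-\rho/4-2\varepsilon=B$ and $m^2/2-\rho+\varepsilon=I(B)+O_B(\varepsilon)$. Since $\varepsilon$ is arbitrary, the theorem follows.
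\end{proof}

Apply Theorem~\ref{thm-second} with a slightly larger $B$, and then Lemma~\ref{lem-link}(i) with $\lfloor K/2\rfloor$. Since $I$ is continuous and $I(2)=2$, we obtain the following.

\begin{corollary}
\label{cor-false}
Fix $0<\theta<1$ with $\theta\ne1/2$, and fix $B\ge3/2$ and $C>0$. For a proportion at least $(\log X)^{-I(B)-o(1)}$ of $p\in\cP_X$, the sparsity $K=\lfloor p^\theta\rfloor$ satisfies
\[
\delta_K(\Phi_p)>C\sqrt{K/p}\,(\log p)^B.
\]
In particular, whatever its implied constant, Conjecture~\ref{conj-RIP} fails at this sparsity for a proportion at least $(\log X)^{-2-o(1)}$ of $\cP_X$.
\end{corollary}

\begin{remark}
Apart from the congruence condition on $p$, Kalmynin's examples~\cite{Kal} already conflict with Conjecture~\ref{conj-RIP} when $K$ is a large power of $\log p$. What Corollary~\ref{cor-false} adds is the failure at the polynomial sparsities used in \cite{Sat}, and the number of primes for which it occurs.
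\end{remark}

\begin{remark}
For $\theta<1/4$, no other choice of $\rho$ in our construction improves the exponent $3/2$ or the rate $4B-6$. In this range we may take $R=X^{1/4-\kappa}$ for small $\kappa$, so Lemma~\ref{lem-transfer} applies to $\Theta_d^4$. Since $\Theta_d[r]\ll r^{-1/2}$, it gives
\[
\Av\Theta_d^4\ll\prod_{\ell\le X}(1+6/\ell+1/\ell^2)\ll L^6.
\]
As $|\cD(Q)|\ll Q^2$, the proportion of $p$ with $Q^{-1/2}\max_d|\Theta_d(\chi_p)|\ge L^B$ is $O(L^{6-4B})$. We do not know whether other sets give an exponent larger than $3/2$ for almost all primes.
\end{remark}

Our bounds are compatible with the weaker hypothesis $\delta_K(\Phi_p)\le\sqrt{K/p}\cdot p^{o(1)}$. By Lemma~\ref{lem-link}, this hypothesis still gives $\err_p(K)\le K^{-1/2}p^{o(1)}$, and hence a negligible error at every positive min-entropy rate. It can therefore replace Conjecture~\ref{conj-RIP} in Satake's deduction of the Chor--Goldreich conjecture.

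\end{document}
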